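# Exact Control with Multiple Frequencies in Time Nearly Linear in the Period

Claude

*Autonomous unpublished manuscript*

## Abstract

When the action variables of a Markov decision process are updated at different frequencies, there is an optimal policy whose period is the least common multiple $L$ of the action persistences. Lee, Lee and Kim proved that their Action-Persistent Policy Iteration (AP-PI) converges to such a policy. We show that AP-PI can need $\Omega(L^2)$ operations on a problem with seven states. The bounds for other exact methods on arbitrary real data are also at least quadratic in $L$. We present Action-Persistent Path Following (AP-PF), a deterministic algorithm that finds all optimal actions and the optimal values in $\tilde O\big(L(|\mathcal S||\mathcal A|)^3\log\frac{2}{1-\gamma}\big)$ arithmetic operations, whatever the rewards and transition probabilities. We also prove that finding even the first optimal action takes $\Omega(L)$ operations. This determines the dependence of exact planning on the period up to logarithmic factors.

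## 1 Introduction

Controllers in a single system often run at different rates. Lee, Lee and Kim [1] model this by a factored-action Markov decision process (FA-MDP) whose $k$-th action variable may change only once every $c^k$ steps. Their main result [1, Theorem 3] is that AP-PI converges to an optimal policy. Each iteration processes all $L=\mathrm{lcm}(c^1,\dots,c^m)$ phases, and the theorem does not bound the number of iterations.

However, $L$ can be far larger than the model, so the total dependence on $L$ matters. General results can be applied after adding the phase and the held actions to the state. Their analyses allow at least one pass over the whole period for each of $\Omega(L)$ rounds of action elimination. This includes the recent reduction of Graur, Sidford and Tu [9], even when it is combined with the nearly linear-time approximate solver of Dong, Lee and Ye [10].

In this paper, we give an exact algorithm whose entire run is nearly linear in $L$, together with a lower bound that matches it up to logarithms. The table compares the bounds for fixed $|\mathcal S|$ and $|\mathcal A|$. Throughout, $H=2/(1-\gamma)$, and $\tilde O$ hides powers of $\log(L|\mathcal S||\mathcal A|)$ and $\log\log H$.

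| Method | Operations for an exact solution |
|---|---|
| AP-PI [1], with the iteration bound of [8] | $\tilde O(L^2H\log H)$ |
| Ye's interior point method [5] | $\tilde O(L^4\log H)$ |
| Reduction of [9], with the solver of [10] | $\tilde O(L^2\log H)$, randomized |
| **AP-PF (Theorem 3)** | $\tilde O(L\log H)$, deterministic |
| **Lower bound (Theorem 4)** | $\Omega(L)$ |

We first describe a path-following method that takes nearly linearly many very small steps. We then show how to take these steps without visiting the whole period. All proofs are in the appendices.

## 2 Preliminaries

Let $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ be a finite FA-MDP with $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^m$, $|\mathcal A^k|\ge2$ and $\gamma\in[0,1)$. A policy is *$c$-persistent* if it changes $a^k$ only at times divisible by $c^k$. The goal is to maximize the expected discounted reward over such policies. We write $Q_t^*(s,a)$ for the optimal action value at time $t$.

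**Definition 1.** (Phase MDP) *For $t\in\{0,\dots,L-1\}$, let $K_t=\{k:c^k\nmid t\}$. The states of phase $t$ are the triples $(t,s,h)$ with $s\in\mathcal S$ and $h\in\prod_{k\in K_t}\mathcal A^k$. The actions at $(t,s,h)$ are the triples $(t,s,a)$ with $a|_{K_t}=h$. Such an action earns $R(s,a)$ and leads to $(t',s',a|_{K_{t'}})$ with probability $P(s'|s,a)$, where $t'=(t+1)\bmod L$.*

Policies of the phase MDP are exactly the $c$-persistent policies, and the optimal value of the action $(t,s,a)$ is $Q_t^*(s,a)$. Its stationary deterministic policies give $L$-periodic policies of the form used in [1], and AP-PI is Howard's policy iteration on it.

The phase MDP has $N=L|\mathcal S||\mathcal A|$ actions and $n\le N$ states. Each phase has at most
$$w=|\mathcal S|\prod_{k:\,c^k>1}|\mathcal A^k|\le|\mathcal S||\mathcal A|$$
states. Number the actions $1,\dots,N$. Let action $j$ have state $i(j)$, reward $r_j$ and next-state distribution $p_j$, and put $B_j=e_{i(j)}-\gamma p_j\in\mathbb R^n$. We use two standard facts [3].

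- **(F1)** The columns $B_j$ of a deterministic policy $\pi$ form an invertible matrix $B_\pi$, and $B_\pi^{-1}b\ge b$ for every $b\ge0$.
- **(F2)** If $V^*$ is the optimal value vector, then $\Delta_j=B_j^\top V^*-r_j\ge0$. Call action $j$ *optimal* if $\Delta_j=0$. Every state has an optimal action, and any choice of one per state is an optimal policy.

**Remark.** As in [1, 5, 9], we count arithmetic operations. Additions, subtractions, multiplications, divisions and comparisons of real numbers have unit cost.

## 3 Exact Planning with Action Persistence

### 3.1 Action-Persistent Path Following

To obtain a starting point, we add an artificial column:
$$\alpha=\frac{n}{(1-\gamma)(N+1)},\qquad B_0=\frac{\mathbf 1}{\alpha}-\sum_{j=1}^NB_j,\qquad r_0=0.$$
Let $B=(B_0,\dots,B_N)$. Then $B(\alpha\mathbf 1)=\mathbf 1$, and every column of $B$ sums to $1-\gamma$.

The algorithm keeps positive *anchors* $\xi_0,\dots,\xi_N$, a set $Z$ of *frozen* indices, and a *level* $\lambda$. Its objective is $f(x)=-x_0$ while $0\notin Z$, and $f(x)=r^\top x$ afterwards. Define
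$$E=\{x:Bx=\mathbf 1,\ x_j=\xi_j\text{ for }j\in Z\},\qquad C=\{x\in E:f(x)\ge\lambda\}.$$
We replace the logarithmic barrier by its quadratic expansion at the anchors:
$$\Phi_\xi(x)=\sum_{j=0}^N\varphi_{\xi_j}(x_j),\qquad\varphi_{\xi_j}(x_j)=-\ln\xi_j-\delta_j+\frac{\delta_j^2}{2},\qquad\delta_j=\frac{x_j}{\xi_j}-1.\tag{1}$$
The *iterate* $x$ is always the exact minimizer of $\Phi_\xi$ over $C$, and $g=\Phi_\xi(x)$. The iterate is stored implicitly, and the logarithms in Eq. (1) are never evaluated.

Let $\Lambda=\lceil\log_2\frac{36(N+1)}{1-\gamma}\rceil$, and let $\ell$ be the least positive integer with $2^\ell>1+2(N+1)\Lambda(5120\ell^4)^3$. Then $\ell=O(\log(N\Lambda))$. Set
$$\theta=\frac1{5120\,\ell^4},\qquad\rho=\frac{\theta}{8\ell},\qquad\sigma=\frac1{6(N+1)}.\tag{2}$$

**Algorithm 1 (AP-PF).** Start with $\xi=\alpha\mathbf 1$, $Z=\emptyset$ and $\lambda=-\alpha$. In each step, take estimates with $\|\hat\delta-\delta\|_\infty\le\rho$ and an index $j$ maximizing $|\hat\delta_j|$. Apply the first rule that fits.

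1. **Re-anchor.** If $|\hat\delta_j|\ge\theta/4$, set $\xi_j\leftarrow x_j$. If also $x_j<\sigma$, add $j$ to $Z$. If this freezes index $0$, set $\lambda\leftarrow r^\top x$. Here $x$ is the iterate before the step.
2. **Stop.** If $f$ is constant on $E$, return the actions outside $Z$.
3. **Advance.** Raise $\lambda$ so that $g$ increases by an amount in $[2\theta^3,8\theta^3]$.

**Theorem 1.** *For any estimates of the stated accuracy, AP-PF stops after at most $2(N+1)\Lambda/\theta^3=O(N\Lambda\ell^{12})$ steps. It returns exactly the set of optimal actions.*

The main point is that the sets $C$ are nested. As a result, over any $\tau$ consecutive steps, the coordinates that keep their anchors have total *squared* displacement $O(\theta^3\tau)$. This forces at least half of all steps to be advances. Each advance raises $g$, and freezing keeps the total rise of $g$ at most $(N+1)\Lambda$. The sizes of the gaps $\Delta_j$ play no role.

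### 3.2 Steps that do not visit the whole period

A step can change every coordinate of $x$, so we cannot afford to write $x$ down. Instead, we sort the actions by phase and place them at the leaves of a balanced binary tree. Each node interacts with the rest of the problem through at most $4w$ states, and one quadratic form in $O(w)$ variables summarizes it. The same form measures how far the coordinates below the node have moved. We enter a subtree only when they have moved enough.

**Theorem 2.** *A run of AP-PF with $T$ steps, including the maintenance of $\hat\delta$, can be carried out deterministically in $O\big(w^2(N+\ell^3T)\big)$ operations.*

Together, Theorems 1 and 2 give our main result.

**Theorem 3.** *For every finite FA-MDP and every persistence vector $c$, AP-PF computes an optimal $c$-persistent policy, all optimal actions, and $Q_0^*,\dots,Q_{L-1}^*$ exactly in*
$$O(Nw^2\Lambda\ell^{15})=\tilde O\Big(L\,|\mathcal S||\mathcal A|\,w^2\log\frac2{1-\gamma}\Big)$$
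*operations, where $w\le|\mathcal S||\mathcal A|$.*

**Corollary 1.** *The bound $O(Nw^2\Lambda\ell^{15})$ holds for every periodic discounted MDP with $N$ actions in total and at most $w$ states per phase, even if its rewards and transitions vary with the phase.*

## 4 Lower Bounds in the Period

A table of $L$ decision rules takes $\Omega(L)$ time to print. One might still hope to compute a single decision faster, since the model does not grow with $L$. The next theorem rules this out. It also shows that no sharper analysis of AP-PI could give Theorem 3.

**Theorem 4.** *Fix $\gamma\in(0,1)$. There is an FA-MDP with seven states and two binary action variables, fixed except for one reward parameter $u\in[-1,1]$, such that the following hold for $c=(1,L)$ and every $L\ge2$.*

1. *Every deterministic algorithm that receives $u$ and finds an optimal action at the initial state at time $0$ uses at least $(L-2)/3$ operations in the worst case.*
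2. *From some initial policy, AP-PI needs at least $L-1$ improvement steps, and hence $\Omega(L^2)$ operations.*

## 5 Related Works

**Action Persistence and Periodic MDPs** Metelli et al. [2] study a single persistence, and [1] introduces the model considered here. Policy iteration for periodic MDPs goes back to Riis [4]. For rational data, backward cyclic value iteration followed by rounding gives an operation count linear in $L$. That count is also proportional to the bit length and to $1/(1-\gamma)$. Theorem 3 is independent of the former and logarithmic in the latter.

**Exact Algorithms for MDPs** Following [6, 7], Scherrer [8] bounded Howard's method by $O(NH\log H)$ iterations. Ye [5] gave an $O(N^4\log(nH))$ interior point method. Graur, Sidford and Tu [9] reduce exact solution to $O(N)$ approximate solves, or to $\tilde O(n)$ with randomization. Dong, Lee and Ye [10] solve linear programs of treewidth $O(w)$ to accuracy $\varepsilon$ in $\tilde O(Nw^2\log(1/\varepsilon))$ expected time. Theorem 3 obtains the exact solution for the price of one such solve, up to logarithms, which saves the factor $n\ge L|\mathcal S|$.

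The small-treewidth MDP algorithms of Asadi et al. [11] retain a factor for the number of policy iterations. A recent preprint [19] announces a strongly polynomial algorithm for linear programming. This would remove $\gamma$ from the bound, at the cost of a high power of $L$.

**Sources of the Techniques** Discarding actions along the central path is due to Ye [5]. Raising an objective level follows the method of centers [13], and lazy updating originates with Karmarkar [12]. Permenter [14] uses a similar parametrization by anchors. Our tree is a nested dissection [15], and multiscale maintenance of an implicit iterate is the central idea of [10]. The dyadic argument in Lemma 3 is the classical one of Rademacher and Menshov. Our contribution is to charge all updates, over all scales of the objective and all eliminations, to one bounded barrier budget.

For lower bounds, Balaji et al. [16] prove EXPTIME-completeness of finite-horizon MDPs with a binary horizon and a growing state space. Theorem 4 uses a fixed state space. It combines a folding recursion, of a kind that also appears in [17], with standard degree counting [18].

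## 6 Discussion and Conclusion

For fixed $|\mathcal S|$, $|\mathcal A|$ and $\gamma$, exact deterministic planning with multiple control frequencies takes $\tilde\Theta(L)$ arithmetic operations in the worst case, while AP-PI can take $\Omega(L^2)$. The result is theoretical: the constants and logarithmic factors are large, and we make no claim about bit complexity or practical speed. We also do not claim that the dependence on $|\mathcal S|$ and $|\mathcal A|$ is optimal. Whether $O(L)$ operations suffice remains open.

## Appendix A Proof of Theorem 1

A superscript $\tau$ denotes a quantity at *time* $\tau$, that is, after $\tau$ steps. Call time $\tau$ *good* if $\|\delta^\tau\|_\infty\le\theta$.

The sum $\mathbf 1^\top x$ is constant on $E$, and the initial gradient at $\alpha\mathbf 1$ is $-\mathbf 1/\alpha$. Hence $x^0=\alpha\mathbf 1$ and $\delta^0=0$. A frozen index has $\delta_j=0$, so it is never re-anchored.

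Every step satisfies $C^{\tau+1}\subseteq C^\tau$, and a re-anchoring also satisfies $x^\tau\in C^{\tau+1}$. This includes the step that freezes index $0$, because $x_0$ is then fixed at a value satisfying the old level constraint.

We use the optimality condition
$$\langle\nabla\Phi_\xi(x),z-x\rangle\ge0\quad\text{for all }z\in C.\tag{3}$$
For $|\delta_j|\le1/2$, Eq. (1) gives
$$\big|\varphi_{\xi_j}(x_j)+\ln x_j\big|\le\tfrac23|\delta_j|^3,\qquad\varphi_{\xi_j}'(x_j)=-\frac{1-\delta_j^2}{x_j}.\tag{4}$$
The first bound holds because $\ln(1+\delta)-\delta+\delta^2/2$ has derivative $\delta^2/(1+\delta)$.

**Lemma 1.** *Suppose that times $0,\dots,T$ are good. Up to time $T+1$, all anchors are at least $\sigma/2$, no action is frozen before index $0$, and no optimal action is frozen. If the algorithm stops at time $T$, it returns exactly the optimal actions.*

*Proof.* Unfrozen anchors are at least $\sigma$, since $\alpha>\sigma$. A new anchor is therefore at least $(1-\theta)\sigma\ge\sigma/2$.

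At a good time $x>0$, and Eqs. (3) and (4) give $\sum_j(1-\delta_j^2)z_j/x_j\le N+1$ for all $z\in C$. Consequently,
$$z\in C,\quad z\ge0,\quad z_j\ge\tfrac12\quad\Longrightarrow\quad x_j\ge\frac1{4(N+1)}>\sigma.\tag{5}$$
We now use induction on time.

Suppose first that $Z=\emptyset$. For any action $j$, take a policy $\pi$ containing it. Let $z$ equal $B_\pi^{-1}\mathbf 1$ on $\pi$ and zero elsewhere. Then $z\in E$ and $f(z)=0>f(x)\ge\lambda$. By (F1) and Eq. (5), the next step cannot freeze $j$. Also $f$ is not constant on $E$, so the algorithm does not stop.

Suppose next that $0\in Z$. Entries of $B_0$ have absolute value at most $1/\alpha+N\le2N+1$, and all other entries of $B$ have absolute value at most $1$. Hence
$$b=\mathbf 1-\sum_{j\in Z}\xi_jB_j\ge\big(1-(3N+1)\sigma\big)\mathbf 1\ge\tfrac12\mathbf 1.$$
Let $\pi$ be any policy of optimal actions. By induction, none of them is frozen. Let $z$ equal $\xi$ on $Z$, $B_\pi^{-1}b$ on $\pi$, and zero elsewhere. Then $z\in E$ and $z\ge0$. By (F2),
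$$r^\top z-r^\top x=\sum_{j\notin Z}\Delta_j(x_j-z_j)=\sum_{j\notin Z}\Delta_jx_j\ge0.$$
Thus $z\in C$, and Eq. (5) shows that the next step cannot freeze an action of $\pi$. If the algorithm stops, the last sum is zero. Since $x>0$, every unfrozen action is then optimal. □

**Lemma 2.** *Suppose that time $\tau$ is good. Then $\|\delta^{\tau+1}\|_\infty\le\|\delta^\tau\|_\infty+\theta/8$. If step $\tau+1$ re-anchors $j$, then also $|\delta_j^{\tau+1}|\le\theta^2$ and $|g^{\tau+1}-g^\tau|\le\theta^3$.*

*Proof.* Use primes for time $\tau+1$, and put $h_i=(x_i'-x_i)/\xi_i'$.

For an advance, $h=\delta'-\delta$, and Eq. (3) gives $\frac12\|h\|_2^2\le g'-g\le8\theta^3$. Hence $\|h\|_2\le4\theta^{3/2}\le\theta/8$.

For a re-anchoring of $j$, Eq. (4) gives
$$\nabla\Phi_{\xi'}(x)-\nabla\Phi_\xi(x)=-\frac{\delta_j^2}{x_j}e_j,\qquad|\Phi_{\xi'}(x)-g|\le\tfrac23\theta^3.$$
Since $x\in C'$ and $x'\in C$, we may add Eq. (3) at the two times:
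$$0\ge\langle\nabla\Phi_{\xi'}(x')-\nabla\Phi_\xi(x),x'-x\rangle=\|h\|_2^2-\delta_j^2h_j.$$
Thus $\|h\|_2\le\theta^2$. The claims on $\delta'$ follow from $\delta_j'=h_j$ and $\delta_i'=\delta_i+h_i$ for $i\ne j$. Finally, feasibility of $x$, convexity and Eq. (3) give
$$\Phi_{\xi'}(x)\ge g'\ge\Phi_{\xi'}(x)-\delta_j^2h_j.$$
Hence $|g'-g|\le\frac23\theta^3+\theta^4\le\theta^3$. □

A *segment* is a triple $(j,\tau,\tau')$ with $\tau\le\tau'$ such that none of the steps $\tau+1,\dots,\tau'$ re-anchors $j$. Its *drift* is $|\delta_j^{\tau'}-\delta_j^\tau|$. A family of segments is *disjoint* if, for each $j$, its time intervals have disjoint interiors.

**Lemma 3.** *Suppose that times $0,\dots,T$ are good and $T<2^\ell$. The squared drifts of a disjoint family of segments inside $[\tau_0,T]$ sum to at most $\frac12\rho^2(T-\tau_0)$.*

*Proof.* Fix $\tau<\tau'\le T$, and let $J$ be the set of indices not re-anchored in steps $\tau+1,\dots,\tau'$. Use unprimed and primed symbols for the two times. Since $x'\in C$, Eq. (3) gives $g'-g\ge\sum_jD_j$, where
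$$D_j=\varphi_{\xi_j'}(x_j')-\varphi_{\xi_j}(x_j)-\varphi_{\xi_j}'(x_j)(x_j'-x_j).$$
For $j\in J$, we have $D_j=\frac12(\delta_j'-\delta_j)^2$. For $j\notin J$, put $q=x_j'/x_j>0$ and $\omega=1-\delta_j^2$. By Eq. (4), and then by minimizing over $q$,
$$D_j\ge-\ln q+\omega(q-1)-\tfrac43\theta^3\ge\ln\omega+1-\omega-\tfrac43\theta^3\ge-\theta^4-\tfrac43\theta^3\ge-2\theta^3.$$
At most $\tau'-\tau$ indices lie outside $J$, and each step raises $g$ by at most $8\theta^3$. Therefore
$$\sum_{j\in J}(\delta_j^{\tau'}-\delta_j^\tau)^2\le20\,\theta^3(\tau'-\tau).\tag{6}$$

Now consider the dyadic intervals $[\tau_0+i2^k,\tau_0+(i+1)2^k]$ contained in $[\tau_0,T]$, where $0\le k<\ell$. Their lengths sum to at most $\ell(T-\tau_0)$.

Split each segment of the family into at most $2\ell$ dyadic segments. By Cauchy–Schwarz, its squared drift is at most $2\ell$ times the sum of their squared drifts. By disjointness, each pair of an index and a dyadic interval is used at most once. Applying Eq. (6) to every dyadic interval bounds the total by $40\ell^2\theta^3(T-\tau_0)$. By Eq. (2), $40\ell^2\theta^3=\rho^2/2$. □

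**Lemma 4.** *Every time less than $2^\ell$ that the algorithm reaches is good.*

*Proof.* Suppose that $T+1<2^\ell$ is the first time that is not good. Lemma 2 gives $\|\delta^T\|_\infty>7\theta/8$.

For $0\le i\le\ell$, put $\theta_i=\theta/2+3i\rho$, so that $\theta_\ell=7\theta/8$. Let $\tau_i$ be the last time up to $T$ at which $\|\delta\|_\infty\le\theta_i$. These times exist because $\delta^0=0$, and $\tau_0\le\dots\le\tau_\ell<T$.

Fix $i<\ell$ and a time $\tau\in(\tau_{i+1},T]$. Since $\|\delta^\tau\|_\infty>\theta_{i+1}$, step $\tau+1$ re-anchors an index $j$ with
$$|\delta_j^\tau|>\theta_{i+1}-2\rho=\theta_i+\rho.$$
Let $\tau^-$ be the later of $\tau_i$ and the last step up to $\tau$ that re-anchored $j$, if there is one. Then $|\delta_j^{\tau^-}|\le\max(\theta_i,\theta^2)=\theta_i$. Hence $(j,\tau^-,\tau)$ is a segment of drift greater than $\rho$.

As $\tau$ varies, these $T-\tau_{i+1}$ segments form a disjoint family inside $[\tau_i,T]$. Lemma 3 gives $T-\tau_{i+1}\le\frac12(T-\tau_i)$. Iterating, $1\le T-\tau_\ell\le2^{-\ell}T<1$, a contradiction. □

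*Proof of Theorem 1.* Let $T<2^\ell$ be a time that the algorithm reaches. All times up to $T$ are good by Lemma 4.

Just before a re-anchoring of $j$, we have $|\delta_j|\ge\theta/4-\rho$. Just after its previous re-anchoring, or at time $0$, we have $|\delta_j|\le\theta^2$. The segment in between has drift at least $\theta/4-\rho-\theta^2\ge\rho$, since $\ell\ge2$. These segments are disjoint, so Lemma 3 shows that at most $T/2$ steps are re-anchorings. By Lemma 2 and the advance rule,
$$g^T-g^0\ge2\theta^3\cdot\frac T2-\theta^3\cdot\frac T2=\frac{\theta^3T}2.$$
On the other hand, all anchors are at least $\sigma/2$, and $\alpha\le1/(1-\gamma)$. Hence
$$g^T-g^0\le(N+1)\Big(\ln\frac{2\alpha}\sigma+1\Big)\le(N+1)\Lambda.$$
Thus $T\le2(N+1)\Lambda/\theta^3<2^\ell-1$. Time $2^\ell-1$ is therefore never reached, so the algorithm stops within the stated bound. Lemma 1 identifies its output. □

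## Appendix B Proof of Theorem 2

Let $F$ be the set of unfrozen actions. By Lemmas 1 and 4, $F$ contains a policy as long as all earlier estimates were accurate. By (F1), the matrix $\sum_{j\in F}\xi_j^2B_jB_j^\top$ is then positive definite. Given this, the construction below makes the next estimates accurate. Both properties therefore hold throughout, by induction.

**The dual quadratic form.** For $y\in\mathbb R^n$ and scalars $\eta,\iota$, put $\kappa_j=B_j^\top y-\eta r_j$ and
$$\Psi(y,\eta,x_0,\iota)=\sum_{j=1}^N\psi_j+\sum_{i=1}^ny_i(\iota-B_{i0}x_0),\qquad
\psi_j=\begin{cases}\frac12\xi_j^2\kappa_j^2-2\iota\xi_j\kappa_j,&j\in F,\\-\iota\xi_j\kappa_j,&j\notin F.\end{cases}$$
The variable $\iota$ makes $\Psi$ homogeneous and equals $1$ at every actual point. By Lagrangian duality,
$$G(\eta,x_0):=\min_y\Psi(y,\eta,x_0,1)=\max\Big\{\eta\,r^\top x-\tfrac12\sum_{j\in F}(x_j/\xi_j-2)^2\Big\}.\tag{7}$$
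The maximum is over $x$ with $Bx=\mathbf 1$, the given $x_0$, and frozen actions at their anchors. The minimizer $y(\eta,x_0)$ and the maximizer $x(\eta,x_0)$ are unique and affine in $(\eta,x_0)$. They satisfy
$$\delta_j=1-\xi_j\kappa_j\quad(j\in F),\qquad r^\top x(\eta,x_0)=\partial_\eta G.\tag{8}$$

Up to a constant, $\varphi_{\xi_j}(x_j)=\frac12(x_j/\xi_j-2)^2$. So the minimizers of $\Phi_\xi$ on the level sets of $f$ in $E$ form a one-parameter affine family.

- If $0\notin Z$, the family is $x(0,x_0)$, with parameter $-x_0$. On it, $\Phi_\xi=\frac12(x_0/\xi_0-2)^2-G(0,x_0)$ plus a constant.
- If $0\in Z$, the family is $x(\eta,\xi_0)$, with parameter $\eta$. On it, $f=\partial_\eta G$ and $\Phi_\xi=\eta\,\partial_\eta G-G$ plus a constant. By Eq. (7), $f$ is constant on $E$ exactly when $\partial_\eta^2G=0$. In that case we take $\eta=0$.

Given the coefficients of $G$, the stopping test and the parameter of the current iterate thus take $O(1)$ operations.

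**The tree.** Build a balanced binary tree on the actions sorted by phase, and identify each node with its set $I$ of actions. The depth is $\lceil\log_2N\rceil\le\ell-1$.

State $i$ *meets* action $j$ if $B_{ij}\ne0$. It is *interior* to $I$ if all actions it meets lie in $I$. It is a *boundary* state of $I$ if it meets actions both inside and outside $I$.

A state of phase $t$ meets only actions of phases $t-1$ and $t$, modulo $L$. If $I$ runs from phase $t_1$ to phase $t_2$, its boundary states therefore have phases in $\{t_1,t_1+1,t_2,t_2+1\}$, modulo $L$. There are at most $4w$ of them. Also, each action meets at most $w+1$ states.

Let $\Psi_I$ be the sum of $\psi_j$ over $j\in I$ and of $y_i(\iota-B_{i0}x_0)$ over the interior states $i$. Minimizing over the interior variables gives a quadratic form $G_I(v,\chi)$. Here $v$ consists of $\eta$ and the boundary variables, and $\chi=(x_0,\iota)$. We call $(v,\chi)$ the *argument* of $I$.

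At the root we recover $G$. Interior variables occur only in $\Psi_I$, so the global minimizer $y$ also minimizes $\Psi_I$ for its own argument.

**Lemma 5.** *All forms $G_I$ can be built in $O(Nw^2)$ operations and updated after a re-anchoring in $O(\ell w^2)$. Given the argument of a node, the arguments of its children take $O(w^2)$ operations, as does $\delta_j$ at a leaf.*

*Proof.* At a node, add the forms of its children, or take $\psi_j$ at a leaf. Add the terms of the $k_I$ states that first become interior there. The result has a Hessian
$$W=\begin{pmatrix}K&Y\\Y^\top&X\end{pmatrix}$$
of order $O(w)$, where $K$ belongs to those $k_I$ states. The block $K$ is positive definite, being a Schur complement of a principal submatrix of $\sum_{j\in F}\xi_j^2B_jB_j^\top$.

Store $W$, $K^{-1}$ and the Hessian $X-Y^\top K^{-1}Y$ of $G_I$. This costs $O(w^2(1+k_I))$, and $\sum_Ik_I=n$. The eliminated variables are $-K^{-1}Y$ times the argument. With Eq. (8), this proves the last claim.

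The form $\psi_j$ depends only on $\kappa_j$ and $\iota$. A re-anchoring, with or without freezing, thus changes the leaf matrix by $U\Sigma U^\top$, where $U$ has two columns.

Suppose that $W$ changes in this way at some node. Split $U$ into row blocks $U_1,U_2$, and put
$$\Sigma'=\Sigma(\mathrm I+U_1^\top K^{-1}U_1\Sigma)^{-1},\qquad U'=U_2-Y^\top K^{-1}U_1.$$
The inverse exists because the old and new $K$ are both nonsingular. By the Woodbury identity, $K^{-1}$ changes by $-K^{-1}U_1\Sigma'U_1^\top K^{-1}$, and the Hessian of $G_I$ changes by $U'\Sigma'U'^\top$. The update costs $O(w^2)$ and passes a change of the same type to the parent. □

**Lemma 6.** *Consider two points of the form $x(\eta,x_0)$, possibly at different times, with the same anchors and frozen set inside $I$. If their arguments at $I$ are $(v,\chi)$ and $(v',\chi')$, then*
$$\|\delta_I-\delta_I'\|_2^2=2G_I(v-v',0)-2G_I(0,\chi-\chi').\tag{9}$$

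*Proof.* Let $z$ consist of the interior variables and $v$. Write $\Psi_I=\frac12z^\top Az+z^\top D\chi$, where $z^\top Az=\sum_{j\in I\cap F}\xi_j^2\kappa_j^2$.

The minimizing $z$ is linear in the argument. Hence $z-z'=z_1+z_2$, where $z_1$ belongs to $(v-v',0)$ and $z_2$ belongs to $(0,\chi-\chi')$. The vector $Az_1$ vanishes on the interior coordinates, and $z_2$ is supported on them. So $z_2^\top Az_1=0$.

Moreover, $G_I(v-v',0)=\frac12z_1^\top Az_1$, and stationarity gives $G_I(0,\chi-\chi')=-\frac12z_2^\top Az_2$. By Eq. (8), the left side of Eq. (9) equals $(z_1+z_2)^\top A(z_1+z_2)$, which proves the claim. □

*Proof of Theorem 2.* Each node stores its exact argument from the last time it was *refreshed*. All nodes are refreshed at time $0$. After each step, we update the forms and refresh the root.

Whenever a node is refreshed, we compute the current arguments of its children. A child $I$ is refreshed in turn in two cases:

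- (a) it contains the action just re-anchored;
- (b) it does not, but $\delta_I$ has moved by more than $\rho/\ell$ in Euclidean norm since its last refresh.

Rule (a) ensures that Lemma 6 applies to the test in (b). Refreshing leaf $j$ sets $\hat\delta_j=\delta_j$. We keep $\hat\delta_0=\delta_0$ and store the values $|\hat\delta_j|$ in a heap.

*Accuracy.* Let $\tau_I$ be the last refresh time of $I$, and let $I^+$ be its parent. The rules maintain
$$\big\|\delta_I^{\tau_{I^+}}-\delta_I^{\tau_I}\big\|_2\le\rho/\ell.$$
The root is always current. Summing along the path to leaf $j$ gives $|\hat\delta_j-\delta_j|\le\rho$.

*Refreshes.* The root and rule (a) account for at most $\ell T$ refreshes. A refresh of $I$ by rule (b) gives one segment for each $j\in I$, running from the previous refresh of $I$ to the present one. Their squared drifts sum to more than $\rho^2/\ell^2$.

At a fixed depth, all these segments form a disjoint family. Since $T<2^\ell$, Lemma 3 allows at most $\ell^2T/2$ such refreshes per depth. The same bound holds for all leaves together. Thus there are $O(\ell^3T)$ refreshes of cost $O(w^2)$, and $O(\ell^2T)$ heap updates of cost $O(\ell)$.

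*Re-anchorings.* A walk from the root finds the exact $x_j$, Eq. (8) gives $r^\top x$, and Lemma 5 updates the forms. The cost is $O(\ell w^2)$.

*Advances.* Increase the parameter of the affine family by $h>0$, and set $\lambda$ to the new value of $f$. Then $\delta$ changes by $hd$ for a fixed $d\ne0$, and $g$ increases by
$$\beta h+\tfrac12\|d\|_2^2h^2,\qquad 0\le\beta=\langle\delta-\mathbf 1,d\rangle\le2\sqrt{N+1}\,\|d\|_2.$$
Using Eq. (9), descend from the root, always entering the child with larger $\|d_I\|_2$. Comparing the resulting coordinate with $d_0$ gives an index $j$ with $d_j^2\ge2^{-\ell}\|d\|_2^2$.

At $h=1/|d_j|$, the increase lies between $1/2$ and $2^{O(\ell)}$. Halving $h$ divides it by a factor between $2$ and $4$, so $O(\ell)$ halvings bring it into $[2\theta^3,8\theta^3]$. An advance therefore also costs $O(\ell w^2)$. Adding these costs proves the theorem. □

## Appendix C Proof of Theorem 3

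*Proof of Theorem 3 and Corollary 1.* Theorems 1 and 2 give the set of optimal actions in $O(Nw^2\Lambda\ell^{15})$ operations. Constructing the phase MDP and the parameters fits within this bound, since $\Lambda$ can be found by doubling. Choosing one returned action per state gives an optimal policy by (F2).

At termination, $r_j=B_j^\top V^*$ for all $j\in F$, so $\kappa_j=B_j^\top(y-\eta V^*)$ for these $j$. The equation $\nabla_y\Psi=0$ involves $(y,\eta)$ only through these quantities. Uniqueness of its solution gives
$$V^*=y(1,\xi_0)-y(0,\xi_0).$$
Two passes down the tree compute this vector in $O(Nw^2)$ operations. The action values $r_j+\gamma p_j^\top V^*$ take $O(Nw)$ more.

The only structure we used is that actions lead from one phase to the next and that each phase has at most $w$ states. This proves the corollary as well. □

## Appendix D Proof of Theorem 4

*Proof.* The states are an initial state $s_0$, an absorbing state $\bot$ with reward $0$, and five *inner* states $p,q,z,o,e$.

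Choosing $a^2=1$ *stops* the process by moving it to $\bot$. This pays $0$ at $s_0$ and $M+U_L(s)$ at an inner state $s$, where
$$M=\frac2{1-\gamma},\qquad U_L(p)=u,\qquad U_L(z)=-\tfrac14,\qquad U_L(q)=U_L(o)=U_L(e)=0.$$
With $a^2=0$, the reward is $0$ and the next state has the following distribution.

| State | $a^1=0$ | $a^1=1$ |
|---|---|---|
| $s_0$ | $q$ | $p$ |
| $p$ | $\frac12q+\frac12z$ | $\frac12p+\frac12z$ |
| $q$ | $\frac14p+\frac14q+\frac12o$ | the same |
| $z$ | $\frac18z+\frac78o$ | the same |
| $o$ | $o$ | $o$ |
| $e$ | $z$ | $e$ |

At an inner state in phase $0$, stopping pays at least $M-1$. Continuing under any policy yields at most $\gamma(M+1)<M-1$. So stopping there is strictly optimal, and every improvement step selects it.

For $1\le t<L$ with $a^2=0$ held, the optimal value of an inner state is therefore $\gamma^{L-t}(M+U_t(s))$. Here $U_t$ is obtained from $U_L$ by undiscounted backward induction. In particular, $U_t(o)=0$ and $U_t(z)=-\frac14\,8^{t-L}$.

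*Part 1.* The table gives
$$U_t(p)-U_t(q)=\tfrac14\,|U_{t+1}(p)-U_{t+1}(q)|+\tfrac12U_{t+1}(z).$$
Thus $X_t=8^{L-t}(U_t(p)-U_t(q))$ satisfies $X_L=u$ and $X_t=2|X_{t+1}|-1$. The map $X\mapsto2|X|-1$ sends each half of $[-1,1]$ linearly onto $[-1,1]$. Hence $X_1$ changes sign at $2^{L-1}$ values of $u$.

At $s_0$ and time $0$, continuing has positive value. The unique optimal action is therefore $(1,0)$ if $X_1>0$ and $(0,0)$ if $X_1<0$.

An algorithm using at most $d$ operations unfolds into a tree with at most $3^d$ comparison nodes. Each node tests the sign of a rational function of $u$ whose numerator and denominator have degree at most $2^d$. Ignoring functions that vanish identically, there are at most $2\cdot6^d$ zeros and poles in total. The output is constant between consecutive ones. Hence $2\cdot6^d\ge2^{L-1}$, which gives $d\ge(L-2)/3$.

*Part 2.* Start AP-PI from a policy that stops at inner states in phase $0$ and plays $a^1=0$ at $e$ in all other phases. Consider $e$ in phase $t\in\{1,\dots,L-1\}$ with $a^2=0$ held, and measure values on the scale of $U$.

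- Leaving for $z$ is worth $U_{t+1}(z)<0$.
- Staying is worth $0$ if $t=L-1$, or if the current policy stays in all later phases.
- Staying is worth $U_{t+2}(z)<U_{t+1}(z)$ if $t<L-1$ and the current policy leaves in phase $t+1$.

By induction, after $i\le L-1$ improvement steps the policy stays exactly in phases $L-i,\dots,L-1$. An optimal policy stays in all of the phases $1,\dots,L-1$. So at least $L-1$ improvement steps are needed, and each of them processes all $L$ phases. □
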